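# The conditional correlation graph of large nets of threshold crossing neurons with random synaptic signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification of synapses by partial spectral coherence rests on a formula for the linear Hawkes model. We prove that this formula remains valid, entry by entry, for neurons with an arbitrary nonlinear and history dependent response. We consider fully recorded nets of $N$ neurons in discrete time, with independent Gaussian input noise, on an arbitrary directed graph. The synapses have independent random signs and size at most $\beta K^{-1/2}$, their squares sum to at most $\beta^2$ at each neuron, and $K$ is at least a power of $N$. With high probability, every entry of the inverse covariance matrix that belongs to two different neurons is given by the Hawkes formula up to an error $K^{-1+\delta}$. This holds for every $\beta$ in trials of at most logarithmic length whose covariance matrix is well conditioned. It holds for the inverse spectral matrix of the stationary net if $\beta$ is below a constant and the neurons forget their past and fire irregularly. The exponent $-1$ is optimal. If no synapse is too weak relative to the gain of its target, the whole directed graph is identified with all signs and delays, feedback loops included.

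*Keywords:* Synaptic connectivity; Partial spectral coherence; Graphical models; Threshold crossing model; Cavity method

## 1. Introduction

Correlated firing of two neurons may be caused by a synapse, by an indirect pathway or by common input. Brillinger et al. (1976) separated these cases by partial coherence. Dahlhaus, Eichler and Sandkühler (1997) extended the idea to whole nets. They joined two neurons whenever the corresponding entry of the inverse spectral matrix is not zero. For the linear model of Hawkes (1971), with an acyclic graph and exponential link functions, they showed that the result is the moral graph: the synapses, together with an edge between any two parents of a joint child. Cycles can now be treated within the linear model (Bacry and Muzy, 2016; Eichler et al., 2017).

Real neurons have thresholds, resets and refractory periods. Dahlhaus et al. found that their method nevertheless worked in simulations. They asked how their graph is related to the threshold crossing model of Brillinger and Segundo (1979), how to proceed for cyclic graphs, and why inhibition was harder to detect than excitation.

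This paper addresses these questions for nets with many weak synapses of random sign. Each synapse has size of order $K^{-1/2}$, but the total input fluctuates by an amount of order one, so the neurons cannot be linearized. We show that the inverse spectral matrix still has the Hawkes form, with an error of essentially the square of a synaptic weight, for all pairs of neurons at once.

Linear formulas for the spectra of spiking nets have long been used as approximations (Lindner et al., 2005; Trousdale et al., 2012), also for reconstruction (Pernice and Rotter, 2013). Mézard and Sakellariou (2011) derived a related inversion formula for kinetic Ising models. Shen and Hu (2025) conjectured that the linear formula is asymptotically exact in random rate networks, and Clark (2026) derived it by a cavity calculation. The closest work is that of Wakhloo and Mizera (2026). They obtain the formula for general spiking neurons by cavity and diagrammatic expansions, assuming an asynchronous state, and read off connections from high frequency correlations. Their setting includes continuous time and structured weights, which ours does not.

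These derivations use the methods of statistical physics and concern the spectral matrix itself. An entrywise approximation of that matrix would not settle our question, because small errors in $N^2$ entries can add up under inversion. We prove error bounds for the individual entries of the inverse, on graphs that may be sparse and structured. The proof borrows the cavity idea from the papers above. Its normal approximation step adapts an argument of Bobkov et al. (2020).

Section 2 presents the results and the identification procedure, and Section 3 gives examples. The proofs of the two theorems are in Appendix A.

## 2. The identification method

### 2.1. Nets of threshold crossing neurons

Time is divided into bins $t=1,2,\dots$, and $Y_A(t)\in\{0,1\}$ indicates a spike of neuron $A\in\{1,\dots,N\}$. The synaptic input and the total input of $A$ are

$$V_A(t)=\sum_B\sum_{u=1}^L J_{AB}(u)Y_B(t-u),\qquad W_A(t)=V_A(t)+\xi_A(t),\tag{1}$$

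where $\xi_A(t)$ is standard normal. The state of the neuron evolves by

$$x_A(t)=\Psi_{A,t}\big(x_A(t-1),W_A(t),\eta_A(t)\big).\tag{2}$$

Here $\eta_A(t)$ is further private noise, and all the $\xi_A(t)$ and $\eta_A(t)$ are independent. The state lies in a standard Borel space and records $W_A(t)$ and the last $L$ values of $Y_A$. The initial state is fixed, with no spikes before time 1.

The maps $\Psi_{A,t}$ need only be measurable. They may describe reset, refractoriness, adaptation and external stimulation. A threshold crossing neuron has

$$Y_A(t)=1\{W_A(t)\ge\Theta_A(t)\},\tag{3}$$

where $\Theta_A(t)\in[-\infty,\infty]$ is a function of $x_A(t-1)$ and $\eta_A(t)$.

The following assumption is made throughout. The numbers $a>0$, $\beta$ and $L$ are fixed, and $N^a\le K\le N$.

**(W)** $J_{AB}(u)=\sigma_{AB}w_{AB}(u)$, where the $\sigma_{AB}$ are independent symmetric signs. The $w_{AB}(u)$ are deterministic, $w_{AA}=0$, and $|w_{AB}|=\sum_u|w_{AB}(u)|$ satisfies

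$$|w_{AB}|\le\beta K^{-1/2},\qquad\sum_B|w_{AB}|^2\le\beta^2,\qquad\sum_A|w_{AB}|^2\le\beta^2 .$$

The real graph contains the edge $B\to A$ if $w_{AB}\neq0$. Any graph with at most $K$ inputs and $K$ outputs per neuron is allowed. The signs are drawn once and then held fixed, so all covariances refer to the noise only. The letter $c$ denotes positive constants that may change from line to line.

### 2.2. The associated linear model

Consider first a trial of $\ell$ bins. We regard $Y_A,V_A,\xi_A$ as vectors in $\mathbb R^\ell$, and $J_{AB}$ as the $\ell\times\ell$ matrix with entries $J_{AB}(t-s)$. Let $f=\operatorname{Cov}(Y)$ and $g=f^{-1}$, with blocks $f_{AB}$ and $g_{AB}$. Define

$$\chi_A=\operatorname{Cov}(Y_A,\xi_A),\qquad G_{AB}=\chi_AJ_{AB},\qquad r_A=Y_A-\chi_AV_A,\qquad D_A=\operatorname{Cov}(r_A).\tag{4}$$

The lower triangular matrix $\chi_A$ is the mean response of $A$ to its input. The $G_{AB}$ play the role of link functions, and they vanish off the real graph.

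If the residuals $r_A$ were uncorrelated, $g$ would equal $g^H=(I-G)^*D^{-1}(I-G)$, where $D$ is block diagonal with blocks $D_A$. For $A\ne B$,

$$g^H_{AB}=-D_A^{-1}G_{AB}-G_{BA}^*D_B^{-1}+\sum_CG_{CA}^*D_C^{-1}G_{CB}.\tag{5}$$

This is the analogue of Eq. (6) of Dahlhaus et al. (1997). The last term is the marrying parents effect.

For a stationary net we use the same definitions with spectra in place of covariances, omitting the factor $1/2\pi$. Thus $f(\lambda)$ is the spectral matrix, $\chi_A(\lambda)$ is the cross-spectrum of $Y_A$ and $\xi_A$, and $D_A(\lambda)$ is the spectrum of $r_A$. We write $\|g_{AB}\|$ for the operator norm in the first case, and for $\sup_\lambda|g_{AB}(\lambda)|$ in the second.

### 2.3. The inverse covariance matrix and the inverse spectral matrix

The first result places no restriction on the neurons or on the coupling strength.

**Theorem 1.** *Assume (W), and let $\delta>0$. There is $c_0=c_0(a,\beta,L,\delta)>0$ such that the following holds for large $N$ and $\ell\le c_0\log N$, outside a set of signs of probability at most $1/N$. If $f\ge N^{-c_0}I$, then*

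$$\max_{A\ne B}\|g_{AB}-g^H_{AB}\|\le K^{-1+\delta}\tag{6}$$

*and*

$$\max_A\sum_B\|g_{AB}-g^H_{AB}\|^2\le K^{-1+\delta}.\tag{7}$$

The condition on $f$ concerns an observable quantity. For fixed $\ell$ it holds whenever $E\operatorname{Var}(Y_A(t)\mid\text{past})\ge c$ for all $A$ and $t$. Indeed, let $s_t$ be the standard deviation of the part of $z\cdot Y$ up to time $t$. Then $s_t\ge c|z(t)|$, and $s_{t-1}\le s_t+c|z(t)|$ by the proof of Lemma 1 below.

For long recordings we assume that $\Psi_{A,t}$ and the law of $\eta_A(t)$ do not depend on $t$. We also impose two conditions on each isolated neuron. Both must hold for every deterministic input sequence $V_A$, with constants $c_1$, $\theta<1$ and $\kappa>0$.

**(F)** *Forgetting.* For any two initial states, the laws of $x_A(k)$ differ by at most $c_1\theta^k$ in total variation.

**(I)** *Irregularity.* From the given initial state, the covariance matrix of $(Y_A(1),\dots,Y_A(k))$ is at least $\kappa I$ for all $k$.

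**Theorem 2.** *Assume (W), (F) and (I), and let $\delta>0$. There are constants $b$ and $\beta_0>0$, depending only on $a,L,\delta,c_1,\theta,\kappa$, such that the following holds for $\beta\le\beta_0$ and large $N$, outside a set of signs of probability at most $1/N$.*

*(i) The net has a unique stationary law. Its spectral matrix satisfies $(\kappa/3)I\le f(\lambda)\le cI$, and (6) and (7) hold for $g(\lambda)=f(\lambda)^{-1}$.*

*(ii) For $\ell=\lceil b\log N\rceil$, (6) and (7) also hold for a trial of length $\ell$. The rows of $g$ with time index $\ell$ change by at most $1/N$ if the trial is replaced by $\ell$ consecutive bins of the stationary process.*

### 2.4. The conditional correlation graph

The partial coherency of $A$ and $B$ given all other neurons is $-g_{AB}/(g_{AA}g_{BB})^{1/2}$. In Theorem 2 the denominator lies between two constants, so we may work with $g_{AB}$. Let the conditional correlation graph at level $\tau$ join $A$ and $B$ if $\|g_{AB}\|>\tau$.

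By (5), $g^H_{AB}$ vanishes off the moral graph. By (7), at most $K^{1+3\delta}$ errors in any row exceed $K^{-1-\delta}$. This gives the following result.

**Corollary 1.** *Suppose that (6) and (7) hold.*

*(i) At level $\tau=K^{-1+\delta}$, every edge belongs to the moral graph, and every pair with $\|g^H_{AB}\|>2\tau$ is joined.*

*(ii) At level $\tau=K^{-1-\delta}$ the same is true, apart from at most $K^{1+3\delta}$ pairs at each neuron.*

The second level is low enough to show a single joint child, whose contribution to (5) has order $1/K$. In a sparse net a neuron can share a child with about $K^2$ others. For small $\delta$, the exceptions in (ii) are then a vanishing fraction of its moral edges.

### 2.5. The identification of directed graphs with cycles

Dahlhaus et al. remove the marrying parents effect by deleting the successors of a pair of neurons. This is not possible inside a feedback loop. We delete the successors in time instead: a spike in the last bin of a record has no recorded consequences. The corresponding row of $g$ is, up to normalization, the linear prediction filter used in Granger causality.

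Formally, the last column of every $J_{CA}$ is zero. Hence only the first term of (5) contributes to row $\ell$. Let $u_{AB}$ be the smallest lag with $w_{AB}(u)\ne0$, and let $\gamma_A=\chi_A(\ell,\ell)$ be the instantaneous gain of $A$. For the neuron (3), $\gamma_A=E\varphi(\Theta_A(\ell)-V_A(\ell))\ge0$, where $\varphi$ is the standard normal density.

Since $\chi_A$ is lower triangular, $g^H_{AB}(\ell,\ell-u)$ vanishes for $u<u_{AB}$, and

$$g^H_{AB}(\ell,\ell-u_{AB})=-D_A^{-1}(\ell,\ell)\,\gamma_A\,J_{AB}(u_{AB}).\tag{8}$$

If there is no synapse, the whole row vanishes. By (A.7) below, $D_A(\ell,\ell)\le\frac12D_A(\ell,\ell)^{1/2}+o(1)$. Therefore $D_A^{-1}(\ell,\ell)\ge1/D_A(\ell,\ell)\ge1$ for large $N$.

#### 2.5.1. Identification procedure

1. Invert the covariance matrix of $\ell>L$ consecutive bins of all spike trains.
2. Draw the edge $B\to A$ if $|g_{AB}(\ell,\ell-u)|>K^{-3/4}$ for some $u\ge1$.
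3. Take the smallest such $u$ as the delay. Call the synapse excitatory if this entry is negative, and inhibitory if it is positive.

Comparing (8) with (6) yields the following.

**Corollary 2.** *In the situation of Theorem 1 or Theorem 2(ii), with $\delta<1/4$, suppose that every synapse satisfies $\gamma_A|w_{AB}(u_{AB})|\ge K^{-2/3}$. Then, for large $N$, the procedure returns exactly the real graph, all delays $u_{AB}$ and the signs of all $J_{AB}(u_{AB})$.*

The procedure uses no knowledge of the neuron model. It also works with estimated covariances. The empirical covariance matrix of $N^2K^2$ trials has mean square error $O(\ell^2/K^2)$ in Frobenius norm. Since $c_0$ may be taken small, this changes $g$ by $o(K^{-3/4})$ in probability. We do not claim that this number of trials is optimal.

## 3. Examples

### 3.1. Leaky integrate-and-fire neurons

Let the potential start at 0 and follow $U_A(t)=\alpha_AU_A(t-1)+\nu_A+W_A(t)$. The neuron fires when the potential reaches the threshold. It is then silent, with potential 0, for $r$ bins. In each bin the threshold independently equals $\vartheta_A$ with probability $1-2\pi_0$. It equals $+\infty$ (a blocked bin) or $-\infty$ (a spontaneous spike) with probability $\pi_0$ each. Here $0<\pi_0<1/2$ may be arbitrarily small, and $\vartheta_A-\nu_A$ is bounded.

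Condition (F) holds because $r$ blocked bins followed by a spontaneous spike reset the neuron from any state.

For (I), note that the spike train is an inhomogeneous renewal process whose hazard lies in $[\pi_0,1-\pi_0]$ after the refractory period. Given coefficients $z(t)$, choose the residue class modulo $2r+2$ that carries the largest part of $|z|^2$, and condition on all other bins. With probability at least $c$, a bin $t$ of the class is flanked by spikes at $t\pm(r+1)$, where the start of the record replaces a missing left flank. Then $Y_A(t)$ is conditionally independent of the other bins and has conditional variance at least $c$. This proves (I).

It remains to bound the gain. With probability at least $c$, a spike occurs in bin $\ell-r-1$ and $\Theta_A(\ell)=\vartheta_A-\nu_A$. In the setting of Theorem 2, $V_A(\ell)$ has bounded variance. Its mean is $\mu_A(\ell)+o(1)$ by Lemma 3 below, and Hoeffding's inequality gives $\max_A|\mu_A(\ell)|\le\beta(6\log N)^{1/2}$ with probability at least $1-2N^{-2}$. Hence $\gamma_A\ge N^{-4\beta^2}$ for all $A$.

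Suppose now that $|w_{AB}(u_{AB})|\ge cK^{-1/2}$ for all synapses, and that $\beta$ is a sufficiently small constant. Then Corollary 2 applies, whatever the graph.

### 3.2. Two neurons with common input

This example shows the limits of Theorem 1. Take $K$ neurons $C$ without input, with $Y_C(t)=1\{W_C(t)\ge0\}$. Each projects with weight $\pm K^{-1/2}$ and delay 1 onto two neurons $A$ and $B$, which fire when $W\ge1$. Let $\ell=2$. The pair $A,B$ is not an edge of the moral graph, so $g^H_{AB}=0$.

Let $\varrho$ be the partial covariance of $Y_A(2)$ and $Y_B(2)$ given all other variables. Since the partial variances are at most $1/4$, we have $|g_{AB}(2,2)|\ge16|\varrho|$. Expanding the two firing probabilities in products of the signs $2Y_C(1)-1$ gives

$$\varrho=\sum_{k=2}^K a_k(\mu_A)\,a_k(\mu_B)\,s_k .$$

Here $\mu_A=EV_A(2)$, and $s_k$ is the $k$th elementary symmetric polynomial in the products $\sigma_{AC}\sigma_{BC}$. With $\Phi$ the normal distribution function, $a_k$ is $(4K)^{-k/2}$ times an average of $\Phi^{(k)}$. In particular $4Ka_2(\mu)\to\psi(\mu)=E\Phi''(\mu-1+Z/2)$, where $Z$ is standard normal. The function $\psi$ vanishes only at $\mu=1$.

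For random signs, $|\Phi^{(k)}|\le\sqrt{k!}$ and $Es_k^2\le K^k/k!$. So the terms with $k\ge3$ contribute $O(K^{-3/2})$ in mean. Thus $K\varrho$ converges in law to $\psi(\mu_A)\psi(\mu_B)(Z^2-1)/32$, with independent normal variables $\mu_A,\mu_B,Z$. This limit is almost surely non-zero, so the exponent $-1$ in (6) cannot be improved.

Now take $\sigma_{AC}=\sigma_{BC}=(-1)^C$ with $K$ even. All terms are then non-negative, and $\liminf\varrho\ge\psi(0)^2/32>0$. The graph acquires a false edge of order one between two children of the same parents. Hence (6) does not hold for every choice of signs.

## 4. Concluding remarks

For large nets with weak synapses of random sign, the graphical method of Dahlhaus et al. does not depend on the linear model from which it was derived. To leading order, the dynamics of a single neuron enter only through the two filters $\chi_A$ and $D_A$.

By (8), an inhibitory and an excitatory synapse of equal size onto the same neuron are equally visible. This suggests that the difficulty with inhibition in their simulations comes from the strength of the individual synapses. Our theorems do not cover such strong synapses.

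There are further limitations. All neurons must be recorded, and time is discrete. Independent signs exclude Dale's law, and Section 3.2 shows that some condition on the signs is needed. The stationary result requires $\beta$ below a constant that we have not computed. All results are asymptotic, and we have not examined by simulation how large $K$ must be.

## Appendix A

Fix a small $\varepsilon>0$ and put $\Lambda=N^\varepsilon$. We assume

$$\ell=O(\log N),\qquad\rho^\ell\le\Lambda,\qquad(\beta+\beta^2)\ell\le c_\varepsilon\log N,\tag{A.1}$$

where $\rho$ is defined in Lemma 1 and $c_\varepsilon$ is sufficiently small. In Theorem 1 this is ensured by the choice of $c_0\le\varepsilon$.

We write $x\prec y$, or $x=O(y)$, if $|x|\le\Lambda^cy$ for large $N$, with an absolute constant $c$. Powers of $\ell$ are absorbed by this notation. At the end we choose $\varepsilon$ so that $\Lambda^c\le K^\delta$. Each estimate that depends on the signs fails with probability smaller than any power of $N$, and only polynomially many are used.

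We need two known inequalities. First, let $F$ be a vector valued function of independent variables, with oscillation $o_i$ in the $i$th variable. Then

$$\|F-EF\|_p\le c\sqrt p\,\Big\|\Big(\sum_io_i^2\Big)^{1/2}\Big\|_p,\qquad p\ge2.\tag{A.2}$$

This is the moment inequality of Boucheron et al. (2005) applied to $|F-EF|$, combined with the Efron–Stein inequality. In particular, a multilinear polynomial of degree at most two in independent signs is $\prec$ the root of the sum of its squared coefficients. We call this the *sign bound*.

Second, under (W) the $N\times N$ matrices $J(u)$ satisfy $\|J(u)\|\le c\beta$, except with probability $2LNe^{-K}$ (Bandeira and van Handel, 2016). We assume this bound, which passes to every subnet.

### A.1. Fluctuations of linear and quadratic forms

Let $p_v$ be the transition operator of an isolated neuron with synaptic input $v$. For a bounded function $h$ of its state, put $\|h\|_*=\operatorname{osc}h$ and $\theta=1$ in the setting of Theorem 1. Under (F), put

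$$\|h\|_*=\sup_{k\ge0,\ v_1,\dots,v_k}\theta^{-k}\operatorname{osc}(p_{v_1}\cdots p_{v_k}h).$$

In both cases $\operatorname{osc}h\le\|h\|_*\le c\operatorname{osc}h$ and $\|p_vh\|_*\le\theta\|h\|_*$.

For a bounded function $F$ of the state of the net, let $d_AF$ be this seminorm in the variable $x_A$. It is universally measurable and does not depend on $x_A$. Put $\Gamma_{\mathcal I}F=\sum_{A\in\mathcal I}(d_AF)^2$, and write $\Gamma$ when $\mathcal I$ contains all neurons. Let $P$ be the transition operator of the net, with the time index suppressed.

**Lemma 1.** *(i) For every set $\mathcal I$ of neurons,*

$$(\Gamma_{\mathcal I}PF)^{1/2}\le\theta\,(P\Gamma_{\mathcal I}F)^{1/2}+c\beta e^{\beta^2}(P\Gamma F)^{1/2}.$$

*Hence $\Gamma P^kF\le\rho^{2k}P^k\Gamma F$, where $\rho=\theta+c\beta e^{\beta^2}$.*

*(ii) Let $X$ be the centred vector of all $Y_A(t)$ and $\xi_A(t)$ in a trial. Then $\|z\cdot X\|_p\prec\sqrt p\,|z|$ and $\operatorname{Var}(X^*MX)\prec|M|_F^2$ for all vectors $z$ and matrices $M$.*

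*Proof.* (i) Let $y$ be the state one step after $x$. Replacing $x_A$ by another state $o$ shifts the inputs of the other neurons by $h_C=\sum_uJ_{CA}(u)j_u$, with $|j_u|\le1$. Thus $|h_C|\le|w_{CA}|$ and $|h|\le\beta$. Let $y^o$ be $y$ with the $A$-component computed from $o$, and put $\mathcal L_s=\exp(sh\cdot\xi-s^2|h|^2/2)$. The value of $PF$ at the modified state is

$$E[\mathcal L_1F(y^o)]=EF(y^o)+E[(\mathcal L_1-1)(F(y^o)-F(y))]+E[(\mathcal L_1-1)F(y)].$$

As a function of $o$, the first term has seminorm at most $\theta E\,d_AF$. The second is bounded by $(e^{\beta^2}-1)^{1/2}\|d_AF\|_2$.

Let $\partial_CF$ be $F(y)$ minus its value when $y_C$ is replaced by a fixed state. Under the density $\mathcal L_s$, the variables $\xi_C-sh_C$ are centred and independent. So the third term equals

$$\int_0^1E\Big[\mathcal L_s\sum_Ch_C(\xi_C-sh_C)\,\partial_CF\Big]ds.$$

Uniformly in $o$, this is at most

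$$e^{\beta^2/2}\Big(\sum_u\Big\|\sum_CJ_{CA}(u)\xi_C\partial_CF\Big\|_2+\Big\|\sum_C|w_{CA}|^2d_CF\Big\|_2\Big).$$

Now square and sum over $A$. We have $\|J(u)\|\le c\beta$, and the matrix $(|w_{CA}|^2)$ has norm at most $\beta^2$. Also $E\xi_C^2(\partial_CF)^2\le E(d_CF)^2$, since $d_CF$ is independent of $\xi_C$. Minkowski's inequality gives (i).

(ii) Write $F(x(t))-E[F(x(t))\mid x(s)]$ as a sum of martingale differences. Given the past, the neurons are updated independently. So (A.2) and (i) give

$$\|F(x(t))-E[F(x(t))\mid x(s)]\|_p\le c\sqrt p\sum_{k<t-s}\rho^k\,\|(\Gamma F)^{1/2}(x(t))\|_p.\tag{A.3}$$

This proves the bound for linear forms in $Y$. Those in $\xi$ are Gaussian.

For quadratic forms we may replace $\xi$ by $W=\xi+JY$. By the bound just proved, truncating the centred $W_A(t)$ at level $\Lambda^c$ causes a negligible error. Each coordinate of $X$ is then a function of one $x_A(t)$ and is $\prec1$. It suffices to treat $X(s)^*MX(t)$ with $s\le t$.

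Given $x(s)$, this form is linear with coefficient $z=M^*X(s)$, and $E|z|^2\prec|M|_F^2$. So its mean conditional variance is $\prec|M|_F^2$. Its conditional mean is $F=X(s)^*Mn$, where $n=P^{t-s}X$ is a function of $x(s)$. Changing $x_A(s)$ in the two factors gives

$$d_AF\prec d_A(z\cdot n)+|(Mn)_A|+|M_{A\cdot}|_F,$$

with $z$ held fixed in the first term. Here we used $\Gamma(z'\cdot n)\prec|z'|^2$ for the rows $z'$ of $M$. The same bound with $z'=z$, together with $E|Mn|^2\le E|MX(t)|^2$, gives $E\,\Gamma F\prec|M|_F^2$. Now apply (A.3). ∎

### A.2. Sums with random signs

Let $X$ satisfy Lemma 1(ii). Let $\zeta_i=w_iP_iX$ be vectors of dimension $\prec1$, where $w_i\prec K^{-1/2}$ and $\sum w_i^2\prec1$. Assume that the matrix obtained by stacking all the $P_i$ has norm $\prec1$. For signs $\sigma_i$ independent of $X$, put $U=\sum\sigma_i\zeta_i$ and $\Sigma=\operatorname{Cov}(U)$. As before, $E$ does not average over the signs.

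Let $H$ be a function whose derivatives of order at most six are uniformly $\prec1$. Let $h_H(\Sigma)$ be its mean under $\mathcal N(0,\Sigma)$, and define

$$e_H=E[H(U)X]-E[XU^*]\,E\nabla H(U),\qquad e'_H=EH(U)-h_H(\Sigma).$$

Finally, put $q=\sum\zeta_i\zeta_i^*$ and $\bar q=Eq$.

**Lemma 2.** *In $L^p$ with respect to the signs, for all $p\ge2$,*

$$\|\Sigma-\bar q\|_p+\|e_H\|_p\prec\sqrt p\,K^{-1/2},\qquad\|e'_H\|_p\prec p\,K^{-1}.$$

The rate $1/K$ is the effect found by Klartag and Sodin (2012) and by Bobkov et al. (2020).

*Proof.* By duality, Lemma 1(ii) gives $|E[TX]|\prec\|T\|_2$ and $|\operatorname{Cov}(T,XX^*)|_F\prec\|T\|_2$ for every random variable $T$. Hence, if $\|T\|_2\prec1$,

$$\sum_i|E[T\zeta_i]|^2+\sum_i|\operatorname{Cov}(T,X\zeta_i^*)|_F^2\prec K^{-1},\qquad\sum_i|\operatorname{Cov}(T,\zeta_i\zeta_i^*)|^2\prec K^{-2}.\tag{A.4}$$

Also $E|q-\bar q|^2\prec\sum w_i^4\prec K^{-1}$.

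*Fluctuations.* Let $\Delta_i$ denote the change caused by flipping $\sigma_i$. This flip adds $v_i=-2\sigma_i\zeta_i$ to $U$. By (A.4), $\sum|\Delta_i\Sigma|^2\prec K^{-1}$. Since $E_\sigma\Sigma=\bar q$, (A.2) gives the claim for $\Sigma$. Taylor's formula gives

$$\Delta_ie_H=\sum_k\operatorname{Cov}(\partial_kH,\,Xv_{ik})-E[XU^*]\,E[\nabla^2H\,v_i]+O(w_i^2).$$

Thus $\sum|\Delta_ie_H|^2\prec K^{-1}$ for all signs.

Along segments of covariance matrices, the derivative of $h_H$ is $\frac12h_{\nabla^2H}$ (the heat equation). It follows in the same way that $\sum|\Delta_ie'_H|^2\prec K^{-1}$.

*Means.* Replace the signs one at a time by normal variables. The first three moments agree, so

$$E_\sigma H(U)=h_H(q)+O\Big(\sum|\zeta_i|^4\Big).$$

The right side has variance $\prec K^{-1}$, and therefore $E_\sigma E[H(U)X]\prec K^{-1/2}$. The sign average of the second term of $e_H$ is $\sum_iE[X\zeta_i^*]\,t_i$, where $t_i=E_\sigma[\sigma_iE\nabla H]$. Since $\sum|t_i|^2\le\sum E_\sigma|\Delta_iE\nabla H|^2\prec K^{-1}$, this term is $\prec K^{-1}$. Now (A.2) proves the claim for $e_H$.

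Next, expand $h_H(q)$ and $h_H(\Sigma)$ to second order about $\bar q$. The linear terms have mean zero, so $E_\sigma e'_H\prec K^{-1}$. By (A.2), $\|e'_H\|_p\prec\sqrt p\,K^{-1/2}$. This argument used four derivatives, so it applies also to $\nabla^2H$.

*Improvement.* Write a colon for the trace inner product. Expanding one order further, we obtain

$$\begin{aligned}\Delta_ie'_H={}&-2\sigma_iw_i\sum_k(P_ie_{\partial_kH})_k+\tfrac12\sum_{j,k}\operatorname{Cov}(\partial_j\partial_kH,\,v_{ij}v_{ik})\\&+\tfrac12\,e'_{\nabla^2H}:\Delta_i\Sigma+O(w_i^3+|\Delta_i\Sigma|^2).\end{aligned}$$

By (A.4), the sum of the squares is

$$\prec K^{-1}\big(|e_{\nabla H}|^2+|e'_{\nabla^2H}|^2\big)+K^{-2}.$$

The bounds already proved and (A.2) complete the proof. ∎

### A.3. Deleting a few neurons

Let $S$ be a set of at most four neurons and $R$ its complement. A superscript $S$ refers to the net from which $S$ has been deleted. That net is independent of the signs of all synapses into and out of $S$.

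In the deleted net, let $\hat\xi_C$ be the linear regression of $\xi_C$ on $Y_R$. For $A\in S$ define

$$\mu_A=\sum_{C\in R}J_{AC}E^SY_C,\qquad V_A^\circ=\sum_{C\in R}J_{AC}Y_C-\mu_A,$$

$$\Xi_A=\sum_{C\in R}J_{CA}^*\xi_C,\qquad\hat\Xi_A=\sum_{C\in R}J_{CA}^*\hat\xi_C.$$

Let $U$ collect $V_A^\circ,\Xi_A,\hat\Xi_A$ for $A\in S$. Put

$$Q=\operatorname{Cov}^S(\Xi),\qquad m_{AB}=\operatorname{Cov}^S(\hat\Xi_A,\hat\Xi_B),\qquad k_A=\operatorname{Cov}^S(\Xi_A,Y_R)=\operatorname{Cov}^S(\hat\Xi_A,Y_R).$$

We regard $U$ as a fixed function of $(W_R,\eta_R)$, so that it is also defined in the full net. There we set $Z_A=\hat\Xi_A-\sum_{B\in S}m_{AB}Y_B$.

Each $Y_C$ is the same function of $(W_C,\eta_C)$ in both nets. We can therefore compare the Gaussian densities of $W$. For $F=F(W_S,\eta_S,U)$ and $T=T(W_R,\eta_R)$ this gives the exact identity

$$E[FT]=E^S[H_F(U)\,T],\qquad H_F(u)=E_u\big[F\exp(Y_S\cdot u^\Xi-\tfrac12Y_S^*QY_S)\big].\tag{A.5}$$

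Under $E_u$ the neurons of $S$ interact through their own synapses and receive the external input $\mu+u^V$. The symbols $u^V$ and $u^\Xi$ denote the parts of $u$ that correspond to $V^\circ$ and $\Xi$.

Under $E^S$ the vector $\Xi$ is exactly Gaussian, and $Q\le4\beta^2I$. Gaussian concentration and (A.1) give

$$E^Se^{4|\Xi|_1}\prec1,\qquad P^S(|\Xi|_1>\log\Lambda)\le N^{-100}.\tag{A.6}$$

A lower bound on $f$ passes to the deleted net. Let $T=z\cdot(Y_R-E^SY_R)$ with $|z|=1$. If $f\ge\Lambda^{-1}I$, then

$$\Lambda^{-1}\le E^S[H_1T^2]\le\|H_1\|_4\|T\|_4\|T\|_2\prec\|T\|_2.$$

Hence $\|g^S\|\prec1$. This last property, and the norm bound on the deleted net, do not involve the signs at $S$. We condition on them whenever we use the randomness of those signs.

We compare the neurons of $S$ with a *small net*. It consists of the same neurons, with synapses

$$\tilde J_{AB}=J_{AB}+\operatorname{Cov}^S(V_A^\circ,\Xi_B)$$

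and external inputs $\mu_A+\tilde V_A$. Here $(\tilde V,\tilde Z)$ is a centred Gaussian vector with covariance $\operatorname{Cov}^S((V^\circ,\hat\Xi))$, independent of the noise of these neurons. In the small net, $V_A$ includes the external input, and $Z_A$ means $\tilde Z_A$. The matrices $\tilde J_{AB}$ are strictly lower triangular, because $V_A^\circ(t)$ depends on noise before $t$ and $\Xi_B(s)$ on noise after $s$.

**Lemma 3.** *Suppose $\|g^S\|\prec1$.*

*(i) We have $\mu_A\prec1$. All $\tilde J_{AB}$, and all covariances between two different vectors among the $\tilde V_A$ and $\tilde Z_A$, are $\prec K^{-1/2}$.*

*(ii) The first and second moments of $(Y_A,V_A,\xi_A,Z_A)_{A\in S}$ in the full net and in the small net differ by $O(K^{-1})$.*

*(iii) If $F$ is a linear function of these variables with coefficients $\prec1$, then up to $O(K^{-1/2})$,*

$$\operatorname{Cov}(F,Y_R)=\sum_{B\in S}\Big(\frac{\partial F}{\partial V_B}+\operatorname{Cov}(F,\xi_B)\Big)\operatorname{Cov}^S(V_B^\circ,Y_R)+\sum_{B\in S}\Big(\frac{\partial F}{\partial Z_B}+\operatorname{Cov}(F,Y_B)\Big)k_B.$$

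*The derivatives are taken at fixed $W$, with $\xi_B=W_B-V_B$.*

*If the $Z_A$ are omitted, (i) and (ii) hold without the assumption on $g^S$.*

*Proof.* Condition on all signs except those of the synapses between $S$ and $R$. Then $U$ has the form treated in Lemma 2, with $X$ taken from the deleted net. The assumption on $g^S$ is needed only to bound the regression coefficients in $\hat\Xi$. The matrix $\bar q$ has zero blocks between parts of $U$ built from disjoint sets of signs. So Lemma 2 and the sign bound give (i).

Let $F$ be a monomial of degree at most two in $Y_S,W_S,U$. Differentiating under the integral shows that the derivatives of $H_F$ up to order six are $\prec(1+|u|)^2e^{|u^\Xi|_1}$. Multiply $H_F$ by a smooth cutoff that equals one on $\{|u|\le\Lambda^c,\ |u^\Xi|_1\le\log\Lambda\}$. By (A.6) and Lemma 1, this changes $H_F$ and $\nabla H_F$ by at most $N^{-10}$ in $L^2$, both at $U$ and under $\mathcal N(0,\Sigma)$. Lemma 2 applies to the truncated function.

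This function depends on the remaining signs only through $(\mu,Q)$, with Lipschitz constant $\prec1$. These parameters range over a set with an $N^{-10}$-net of $\exp(c\log^3N)$ points. Lemma 2 with $p=\Lambda$ gives failure probability at most $e^{-\Lambda}$ at each point. Its conclusions therefore hold at the actual $(\mu,Q)$.

Up to $O(K^{-1})$, we may thus replace $U$ in $EF=E^SH_F(U)$ by a Gaussian vector with the same covariance. For fixed $Y_S$, the exponential factor in (A.5) then shifts this vector by $\operatorname{Cov}^S(U,\Xi)Y_S$. The shift turns $J$ into $\tilde J$. It adds $\sum_Bm_{AB}Y_B$ to $\hat\Xi_A$, which is subtracted again in $Z_A$. This proves (ii).

For (iii), centre $F$ and apply (A.5) with $T=Y_R-E^SY_R$. Then use the bound on $e_H$. Differentiating $H_F$ with respect to $u^V_B$ inserts the factor $\xi_B$, and differentiating with respect to $u^\Xi_B$ inserts $Y_B$. The explicit dependence of $F$ on $u$ supplies the remaining terms. ∎

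### A.4. Proof of Theorem 1

We have $D_A^{-1}\prec1$, because the coefficient of $Y_A$ in $r_A$ is the identity. Steps 1 and 2 apply equally to nets from which one or two neurons have been deleted.

*Step 1: Covariances within $S$.* Call the small net *free* if $\tilde J=0$ and all $\tilde V_A,\tilde Z_A$ are independent. By Lemma 3(i), its parameters are within $O(K^{-1/2})$ of those of the free net with the same marginal covariances. Its moments have first and second derivatives $\prec1$ in these parameters. This follows by differentiating the density of $W$ with respect to $\tilde J$, and from the heat equation for the covariances.

In the free net, different neurons are independent, and $\xi_A$ is independent of $V_A$. Gaussian integration by parts gives $\operatorname{Cov}(Y_A,V_A)=\operatorname{Cov}(Y_A,\xi_A)\operatorname{Cov}(V_A)$. Hence in the full net, for $A,B\in S$ and up to $O(K^{-1/2})$,

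$$\operatorname{Cov}(r_A,Y_B)=\delta_{AB}D_A,\qquad\operatorname{Cov}(r_A,\xi_B)=\operatorname{Cov}(Y_A,\xi_B)=\delta_{AB}\chi_A,\tag{A.7}$$

and $\operatorname{Cov}(Z_A,Y_B)=\operatorname{Cov}(Z_A,\xi_B)=0$.

For a function $F_A$ of the variables of neuron $A$, put $\alpha(F_A)=\partial F_A/\partial V_A+\operatorname{Cov}(F_A,\xi_A)$. In the free net this is the derivative of $EF_A$ under a shift of the input. It is $\prec K^{-1/2}$ for each of $F_A=r_A,\xi_A,Z_A$.

Now let $S=\{A,B\}$ and $F_B\in\{r_B,\xi_B,Z_B\}$. Expand $\operatorname{Cov}(r_A,F_B)$ about the free net, where it vanishes. The first order terms in $\tilde J_{AB}$ and $\tilde J_{BA}$ are

$$\alpha(r_A)\tilde J_{AB}\operatorname{Cov}(Y_B,F_B)\quad\text{and}\quad\operatorname{Cov}(r_A,Y_A)\tilde J_{BA}^*\alpha(F_B)^*.$$

The terms in $\operatorname{Cov}(\tilde V_A,\tilde V_B)$ and $\operatorname{Cov}(\tilde V_A,\tilde Z_B)$ contain the factor $\alpha(r_A)$. There are no other first order terms. Each one is thus a product of two factors $\prec K^{-1/2}$, and Lemma 3(ii) gives

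$$\operatorname{Cov}(r_A,F_B)\prec K^{-1},\qquad\operatorname{Cov}(Z_A,Z_B)=m_{AB}+O(K^{-1}).\tag{A.8}$$

*Step 2: Approximate regressions.* By Lemma 3(iii) and (A.7), up to $O(K^{-1/2})$,

$$\operatorname{Cov}(r_A,Y_R)=D_Ak_A,\qquad\operatorname{Cov}(\xi_A,Y_R)=\chi_A^*k_A,\qquad\operatorname{Cov}(Z_A,Y_R)=k_A.$$

Put $\epsilon_A=D_A^{-1}r_A-Z_A$ and $\tilde\xi_A=\chi_A^*D_A^{-1}r_A$. Both are affine functions of $Y$. Let $1_A$ be the matrix that extracts $Y_A$ from $Y$. Using (A.7) for the columns in $S$, we obtain

$$\operatorname{Cov}(\epsilon_A,Y)-1_A\prec K^{-1/2},\qquad\operatorname{Cov}(\xi_A-\tilde\xi_A,Y)\prec K^{-1/2}.\tag{A.9}$$

So the regression $\hat\xi_A$ of $\xi_A$ on $Y$ differs from the centred $\tilde\xi_A$ by $O(K^{-1/2})$, both in $L^2$ and in its coefficients.

Since $\tilde\xi_B$ is affine in $Y$, we have $\operatorname{Cov}(\hat\xi_A,\tilde\xi_B)=\operatorname{Cov}(\xi_A,\tilde\xi_B)$. It follows that

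$$\operatorname{Cov}(\hat\xi_A,\hat\xi_B)=\operatorname{Cov}(\xi_A,\tilde\xi_B)+\operatorname{Cov}(\tilde\xi_A,\xi_B)-\operatorname{Cov}(\tilde\xi_A,\tilde\xi_B)+O(K^{-1}).$$

With $M_A=\chi_A^*D_A^{-1}\chi_A$, (A.8) now yields

$$\operatorname{Cov}(\hat\xi_A,\hat\xi_B)\prec K^{-1}\quad(A\ne B),\qquad\operatorname{Cov}(\hat\xi_A)=M_A+O(K^{-1/2}).\tag{A.10}$$

*Step 3: The effect of a deletion on a third neuron.* Apply Lemma 3 with $S=\{A,B,C\}$. Deleting $A$ or $B$ from the full net leaves the net on $R$ unchanged. In the small net it amounts to setting $\tilde J_{\cdot A}$ or $\tilde J_{\cdot B}$ to zero, which is a change of size $O(K^{-1/2})$.

The matrices $\chi_C,D_C,M_C$ are smooth functions of the moments of neuron $C$, with derivatives $\prec1$. Hence each of them changes by $O(K^{-1/2})$ under these deletions. For the mixed second difference we get

$$M_C-M_C^{A}-M_C^{B}+M_C^{AB}\prec K^{-1}.\tag{A.11}$$

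*Step 4: Proof of (6).* Let $S=\{A,B\}$, and let $a_A$ be the coefficient matrix of $\epsilon_A$. By (A.9), $(a_Af-1_A)\,g\,(a_Bf-1_B)^*\prec K^{-1}$. Multiplying out gives

$$g_{AB}=a_A1_B^*+1_Aa_B^*-\operatorname{Cov}(\epsilon_A,\epsilon_B)+O(K^{-1}).$$

Here $a_A1_B^*=-D_A^{-1}G_{AB}+m_{AB}$. By (A.8), $\operatorname{Cov}(\epsilon_A,\epsilon_B)=m_{AB}+O(K^{-1})$. Therefore

$$g_{AB}=-D_A^{-1}G_{AB}-G_{BA}^*D_B^{-1}+m_{AB}+O(K^{-1}).\tag{A.12}$$

It remains to identify

$$m_{AB}=\sum_{C,C'\in R}J_{CA}^*\operatorname{Cov}^S(\hat\xi_C,\hat\xi_{C'})J_{C'B}.$$

The covariances in this sum are independent of the signs $\sigma_{CA}$ and $\sigma_{C'B}$. Apply (A.10) in the deleted net, and then the sign bound. Since $\sum_C|w_{CA}|^2|w_{CB}|^2\prec K^{-1}$, we find

$$m_{AB}=\sum_CJ_{CA}^*M_C^{AB}J_{CB}+O(K^{-1}).$$

By (A.11),

$$M_C-M_C^{AB}=(M_C^A-M_C^{AB})+(M_C^B-M_C^{AB})+O(K^{-1}).$$

The first bracket is $\prec K^{-1/2}$ and independent of the signs $\sigma_{\cdot A}$. By the sign bound, its contribution to the sum over $C$ is $\prec K^{-1}$. The second bracket is treated in the same way, using $\sigma_{\cdot B}$. The remainder contributes $O(K^{-1})$, since $\sum_C|w_{CA}||w_{CB}|\le\beta^2$.

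We may thus replace $M_C^{AB}$ by $M_C$. Then (A.12) becomes (5) up to $O(K^{-1})$, which proves (6).

*Step 5: Proof of (7).* Let $S=\{A\}$, and write $[F]$ for the coefficient matrix of an affine function $F$ of $Y$. By (A.9),

$$g_{A\cdot}=D_A^{-1}[r_A]-[\hat\Xi_A]+m_{AA}1_A+O(K^{-1/2}).$$

Apply (A.9) and (A.10) in the deleted net, followed by the sign bound. Up to $O(K^{-1/2})$, this gives

$$[\hat\Xi_A]=\sum_CJ_{CA}^*\Big((\chi_C^*D_C^{-1})^A\,1_C-M_C^A\sum_{B\ne A}J_{CB}1_B\Big),\qquad m_{AA}=\sum_CJ_{CA}^*M_C^AJ_{CA}.$$

Dropping the superscripts costs $O(K^{-1/2})$, by Step 3 together with $\sum_C|w_{CA}|^2\le\beta^2$ and $\|J\|\prec1$. Thus

$$g_{A\cdot}=D_A^{-1}[r_A]-\sum_CG_{CA}^*D_C^{-1}[r_C]+O(K^{-1/2})=g^H_{A\cdot}+O(K^{-1/2}).$$

This matrix has $\ell$ rows, so (7) follows. ∎

### A.5. Proof of Theorem 2

Take $\beta_0$ so small that $\rho\le(1+\theta)/2$. Below, $c$ and $\omega<1$ denote constants that do not depend on $N$, $b$ or $\beta\le\beta_0$. We choose $b$ large, and afterwards decrease $\beta_0$ so that (A.1) holds for $\ell=\lceil b\log N\rceil$.

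*Step 1: Mixing.* Lemma 1(i) gives $\operatorname{osc}P^kF\le cN^{3/2}\rho^k\operatorname{osc}F$. So there is a unique stationary law. Second moments at times after $t$ are within $N^c\omega^t$ of their stationary values.

By Lemma 1(i) and (A.3), the $N\times N$ matrices $\operatorname{Cov}(Y(t),Y(s))$ and $\operatorname{Cov}(Y(t),\xi(s))$ have norm at most $c\omega^{|t-s|}$. These bounds pass to the stationary limit, and give $f(\lambda)\le cI$.

*Step 2: The lower bound.* Apply Lemma 3 with $S=\{A\}$, omitting $Z_A$. It shows that $f_{AA}$ is within $o(1)$ of the covariance matrix of an isolated neuron with independent Gaussian input. Conditioning on that input and using (I) gives $f_{AA}\ge(\kappa-o(1))I$.

For the remaining blocks, let $F=z\cdot Y$ and $F'=z'\cdot Y$ be functions of the state at one time. Suppose that the unit vectors $z,z'$ are supported on complementary sets $\mathcal I,\mathcal I'$ of neurons. Iterating Lemma 1(i) gives

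$$(\Gamma_{\mathcal I'}P^kF)^{1/2}+(\Gamma_{\mathcal I}P^kF')^{1/2}\le c\beta\omega^k.$$

Under a product measure, any two functions satisfy $|\operatorname{Cov}(F_1,F_2)|\le\sum_A\|d_AF_1\|_2\|d_AF_2\|_2$. Apply this to each term of the martingale decomposition used for (A.3), splitting the sum into $\mathcal I$ and $\mathcal I'$. We obtain

$$|\operatorname{Cov}(F(x(t)),F'(x(s)))|\le c\beta\omega^{|t-s|}.$$

So the submatrix of $f$ with rows in $\mathcal I$ and columns in $\mathcal I'$ has norm at most $c\beta$. Averaging over a uniformly random $\mathcal I$ shows that $f$ differs from its block diagonal part by at most $4c\beta$. Hence $f\ge(\kappa/2)I$ for small $\beta_0$, and Section A.4 proves (6) and (7) for the trial.

The second half of the trial is stationary up to a negligible error. Testing its covariance matrix with the vectors $ze^{i\lambda t}$ gives a Fejér mean of $f(\lambda)$, which is within $c/\ell$ of $f(\lambda)$. Thus $f(\lambda)\ge(\kappa/3)I$.

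*Step 3: Passage to the spectrum.* Arrange matrices in $N\times N$ blocks indexed by time. Call a matrix $T$ on $\{1,\dots,\ell\}$ and a Toeplitz matrix $T^\infty$ on $\mathbb Z$ *matched* if the blocks of both are bounded by $c\omega^{|t-s|}$ and

$$\|T(t,s)-T^\infty(t-s)\|\le N^c\omega^{\min(t,\,\ell-t)}.$$

With a change of $c$ and $\omega$, this property is preserved by sums, products and adjoints. It is also preserved when each block is replaced by its diagonal.

It is preserved by inversion if both matrices are at least $(\kappa/3)I$. Indeed, conjugation by $e^{\alpha t}$ changes either matrix by at most $c|\alpha|$ in norm, for small $\alpha$. So both inverses decay exponentially (Combes and Thomas, 1973). If $T'$ is the restriction of $(T^\infty)^{-1}$ to the trial, then $T^{-1}-T'=T^{-1}(I-TT')$, and the rule for products applies.

By Step 1, the matrices $f$, $\chi$ and $J$ are matched with their stationary versions. Therefore so are $G$, $D$, $g$ and $g^H$. Taking $t=\lfloor\ell/2\rfloor$ and $b$ large, we get

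$$\Big|(g-g^H)_{AB}(\lambda)-\sum_{s=1}^\ell(g-g^H)_{AB}(t,s)\,e^{-i\lambda(t-s)}\Big|\le N^{-2}$$

for all $A$, $B$ and $\lambda$. The bounds for the trial thus carry over to the spectrum at the cost of a power of $\ell$. This proves (i).

Finally, let $f'$ be the covariance matrix of $\ell$ stationary bins. By Step 1, the blocks of $f-f'$ are bounded by $N^c\omega^{\max(s,t)}$. Both inverses decay exponentially. So the last block row of

$$f^{-1}-f'^{-1}=f^{-1}(f'-f)f'^{-1}$$

is bounded by $N^c\omega^\ell$, which is at most $1/N$ for large $b$. This proves (ii). ∎
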